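# Minimax Optimal Matching for Label Shift Adaptation with Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two families of methods estimate the target class probabilities under label shift. *Feature probability matching* (FPM) solves linear moment equations. *Class probability matching* (CPM) and maximum likelihood solve a nonlinear equation on the label space, and are widely regarded as more accurate. We compare the two families when the source distribution is known, for arbitrary class-conditional distributions and any number $M$ of classes, with universal constants. In the worst case over targets, the accepted ranking is reversed. For every family of class-conditional distributions, FPM applied to a suitably reweighted posterior attains the minimax squared error, with the exact leading constant beyond an explicit sample size. An iterated version attains the minimax excess cross-entropy risk up to logarithmic factors, and we give a formula for that risk. CPM and maximum likelihood can need of order $M$ times as many target samples, even under symmetric noise. For maximum likelihood this factor is sharp up to a logarithm. In one example, both give weight zero to the only class present in the target until the sample size reaches order $M^2$, whereas order $M$ samples suffice for FPM.

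## 1 Introduction

Labels are expensive, so a classifier is often trained on one population and used on another. Domain adaptation asks how to carry it over when the second population, the target, supplies only unlabeled data. Under covariate shift, the feature distribution moves and $p(y|x)$ stays fixed. Under label shift, the class probabilities move from $p$ to $q$ and $p(x|y)$ stays fixed. Bayes' rule then turns the source posterior into the target posterior once $q$ is known, so adaptation rests on estimating $q$.

One approach equates the target mean of a feature map with a mixture of its class-conditional means. Kernel mean matching [24], black box shift estimation (BBSE) [17] and their refinements [2, 10] are of this kind. Wen, Betken and Hang [23] call it *feature probability matching* (FPM). They propose instead *class probability matching* (CPM), which matches two distributions on the label space, and report that it outperforms FPM, most clearly when there are many classes. The CPM equation is also the score equation of maximum likelihood label shift estimation (MLLS) [19]. MLLS has been found hard to beat in practice [1], and its advantage has been attributed to the information that BBSE discards [11].

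Existing theory does not settle this comparison. Efficiency results [9, 20] are asymptotic, with the number of classes fixed. Finite-sample upper bounds [3, 11, 16, 23] depend on a condition number. Lower bounds [18, 22, 23] hold for specially constructed distributions. None of these determines the best possible error for *given* class-conditional distributions when there are many classes and some are rare or absent. This regime matters: the largest experiment of [23] has 355 classes, of which 255 are absent from the target.

We determine this error and compare both families of methods with it. Our contributions are as follows.

*(i)* For every family of class-conditional distributions, we determine the minimax risk for estimating $q$, in $\ell_1$ and in every quadratic loss (Theorem 1). It is attained by FPM whose feature is the posterior under a least favorable prior.

*(ii)* For every such family, we determine the minimax excess cross-entropy (CE) risk in the target domain up to logarithmic factors, provided there are at least $8M$ target samples (Theorem 2). An iterated FPM algorithm attains it.

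*(iii)* We prove that CPM and MLLS can lose a factor of order $M$ in sample size, even when they are given the exact source posterior (Theorem 3). MLLS never loses more than this, up to a logarithm (Theorem 4).

Section 2 sets up the problem and Section 3 describes the estimators. Section 4 states the main results and relates them to earlier work. Section 5 gives the error analysis, Section 6 works out examples, and Section 7 contains the proofs. Section 8 concludes.

## 2 Preliminaries

### 2.1 Notations

Let $M\ge2$ and $[M]=\{1,\dots,M\}$. We write $\Delta$ for the probability simplex in $\mathbb R^M$, $\Delta^\circ$ for its points with positive entries, $e_y$ for its vertices, and $\mathbf 1$ for the vector of ones. For a vector $r$, let $|r|=\|r\|_1$ and $D_r=\operatorname{diag}(r)$. Inequalities, square roots, logarithms and positive parts act entrywise on vectors. The letters $c,C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

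### 2.2 Label Shift Adaptation

Let $\mathcal X$ be any measurable space, and let $P$ and $Q$ be the source and target distributions on $\mathcal X\times[M]$.

**Assumption 1 (Label shift).** Under both $P$ and $Q$, the feature $X$ has density $f_y$ given $Y=y$. The source class probabilities $p(y)$ are positive. The target vector $q\in\Delta$ is arbitrary.

Integrals are taken against a common dominating measure, and we may assume $\sum_yf_y>0$ everywhere. Put $f=(f_y)_{y\in[M]}$ and $f_r=\sum_yr_yf_y$. The posterior under the prior $r$ is
$$\eta^r_y(x)=\frac{r_yf_y(x)}{f_r(x)}=\frac{w_y\,p(y|x)}{\sum_jw_j\,p(j|x)},\qquad w_y=\frac{r_y}{p(y)}.$$

We observe $n=n_q$ independent target points $X_1,\dots,X_n$ with density $f_q$. The source distribution is treated as known, except in Section 5.3. The excess CE risk of a predictor $g:\mathcal X\to\Delta$ is
$$\mathcal E_q(g)=\int f_q\,\mathrm{KL}(\eta^q\,\|\,g).$$

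**Assumption 2 (Linear independence).** The densities $f_1,\dots,f_M$ are linearly independent in $L_1$.

If Assumption 2 fails, two priors with disjoint supports give the same $f_q$. The minimax $\ell_1$ risk is then at least $1$ and the minimax excess CE risk is at least $\log2$, for every $n$. We impose Assumptions 1 and 2 throughout, and make no other assumption on the distributions.

### 2.3 Class Probability Matching

Define
$$t_y(r)=\frac1n\sum_{i=1}^n\frac{f_y(X_i)}{f_r(X_i)}.$$
With $r_y=w_yp(y)$, the CPM equation of [23] reads $p(y)=p(y)t_y(r)$. The CPM estimator of [23], given the exact source quantities, is
$$\widehat q^{\rm CPM}=\widehat r/|\widehat r|,\qquad \widehat r\in\arg\min_{r\ge0}\sum_yp(y)^2\big(t_y(r)-1\big)^2.\tag{1}$$

The MLLS estimator $\widehat q^{\rm ML}$ maximizes $\sum_i\log f_r(X_i)$ over $\Delta$. Since $r^\top t(r)=1$, a maximizer $r$ satisfies
$$t_y(r)\le1\ \text{ for all }y,\qquad t_y(r)=1\ \text{ whenever }r_y>0.\tag{2}$$
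Adding $\lambda\sum_y\log r_y$ to the log-likelihood, with $\lambda>0$, gives the Dirichlet-smoothed estimator $\widehat q^{\rm MAP}_\lambda$.

## 3 Methodology

### 3.1 Matching a Reweighted Posterior

For $r\in(0,\infty)^M$, let $K_r$ be the soft confusion matrix of $\eta^r$:
$$(K_r)_{yj}=\mathbb E\big[\eta^r_j(X)\mid Y=y\big].$$
It is invertible by Lemma 1 below. FPM with the feature $\eta^r$ solves $K_r^\top\widehat q=n^{-1}\sum_i\eta^r(X_i)$, without a sign constraint. This gives
$$\widehat q^{\,r}=\frac1n\sum_{i=1}^n\phi^r(X_i),\qquad \phi^r=(K_r^\top)^{-1}\eta^r.\tag{3}$$
Since $\mathbb E[\phi^r(X)\mid Y=y]=e_y$, the estimator is unbiased for every target. When $\mathcal X$ has $M$ points, only one function has this property, and (3) is BBSE for every $r$.

Our results are expressed through three functions of $K_r$:
$$V_y(r)=r_y(K_r^{-1})_{yy},\qquad \Theta(r)=\operatorname{tr}(K_r^{-1}-I),\qquad \Sigma(r)=D_rK_r^{-1}-rr^\top.$$
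The last is used only for $r\in\Delta^\circ$, where it is the covariance of $\phi^r(X)$ under $f_r$.

### 3.2 Least Favorable Reweighting for Class Probability Estimation

For a matrix $A$ with $M$ columns, put
$$\Gamma=\sup_{r\in\Delta^\circ}\sum_y\sqrt{\Sigma_{yy}(r)},\qquad \Lambda_A=\sup_{r\in\Delta^\circ}\operatorname{tr}\big(A\Sigma(r)A^\top\big).\tag{4}$$
Both objectives are concave and bounded. To estimate $q$ under the loss $\|\widehat q-q\|_1$ or $\|A(\widehat q-q)\|_2^2$, we maximize the corresponding objective over
$$\Delta_\gamma=(1-\gamma)\Delta+\gamma\mathbf 1/M$$
for a small $\gamma>0$, and use the maximizer in (3). This choice needs no target data. Taking $A=D_p^{-1}$ gives the squared error of the class probability ratio $q/p$.

### 3.3 Iterated Matching for Label Shift Adaptation

The CE loss punishes underestimated class probabilities severely. For prediction we therefore maintain an upper confidence bound $r\ge q$, and use it to build the feature for the next round. Write $s_m(r)=\sqrt{V(r)/m}$.

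**Algorithm 1 (Iterated FPM).**

*Input:* the source distribution and $X_1,\dots,X_n$, with $n\ge16$.

1. Set $R=\lceil\log_2\log n\rceil+1$, $k=2\lceil20\log n\rceil+1$, $b=\lfloor n/(Rk)\rfloor$ and $n'=b/4$. Set $r^{(0)}=\mathbf 1$. If $b<4$, output $\eta^{\mathbf 1}$.
2. For $j=1,\dots,R$, take $k$ fresh blocks of $b$ points and compute (3) on each block with $r=r^{(j-1)}$. Let $\widetilde q$ be the entrywise median of these estimates, and set $r^{(j)}=\widetilde q_++s_{n'}(r^{(j-1)})$.
3. Put $\widehat r=r^{(R)}$ if $|r^{(R)}|\le11n$, and $\widehat r=\mathbf 1$ otherwise.

*Output:* the predictor $\widehat g=\eta^{\widehat r}$.

## 4 Theoretical Results

### 4.1 Minimax Rates for Class Probability Estimation

**Theorem 1.** *Let $n_*=\Gamma^2\log M$. For every $n\ge1$,*
$$\frac{c\,\Gamma}{\sqrt{n+n_*}}\le\inf_{\widehat q}\sup_{q\in\Delta}\mathbb E\|\widehat q-q\|_1\le\inf_{r\in\Delta^\circ}\sup_{q\in\Delta}\mathbb E\|\widehat q^{\,r}-q\|_1\le\frac{\Gamma}{\sqrt n}.$$
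*Moreover, for every $A$,*
$$\Big(1-C\big(\tfrac{n_*}{n}\big)^{1/5}\Big)\frac{\Lambda_A}{n}\le\inf_{\widehat q}\sup_{q\in\Delta}\mathbb E\|A(\widehat q-q)\|_2^2\le\inf_{r\in\Delta^\circ}\sup_{q\in\Delta}\mathbb E\|A(\widehat q^{\,r}-q)\|_2^2\le\frac{\Lambda_A}{n}.$$
*The infima over $\widehat q$ range over all estimators.*

With fewer than $n_*$ samples, no method has worst-case $\ell_1$ error below $c/\sqrt{\log M}$. With more, FPM is minimax in $\ell_1$ up to a universal constant. Its squared error is minimax up to a factor that tends to one as $n/n_*\to\infty$, uniformly in $M$ and in $f_1,\dots,f_M$.

### 4.2 Minimax Rates for Predicting in the Target Domain

Call $r\in\Delta^\circ$ *resolvable* if $V_y(r)\le nr_y^2$ for all $y$. At such a prior, every class probability is at least its own standard error. Define
$$\Psi_n=\min\Big\{1,\ \sup_{r\text{ resolvable}}\frac{\operatorname{tr}(K_r^{-1}-I)}{n}\Big\},\tag{5}$$
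with $\Psi_n=1$ if no prior is resolvable.

**Theorem 2.** *Let $n\ge8M$, and let $\widehat g$ be the output of Algorithm 1. Then*
$$\frac{c\,\Psi_n}{\log M}\le\inf_{g}\sup_{q\in\Delta}\mathbb E\,\mathcal E_q(g)\le\sup_{q\in\Delta}\mathbb E\,\mathcal E_q(\widehat g)\le C\big(\Psi_n\log^3n+n^{-2}\big).$$
*The infimum ranges over all data-dependent predictors, including those that are not reweighted posteriors. Moreover, $\Psi_n\le(\Gamma+1)/\sqrt n$.*

### 4.3 Suboptimality of CPM and Maximum Likelihood

**Theorem 3.** *Let $M\ge C$ and let $p$ be uniform.*

*(i) Let $\mathcal X=[M]$ and $f_y(x)=(1-\rho)\mathbf 1\{x=y\}+\rho/M$, with $0<\rho\le1/2$. Then FPM satisfies $\mathbb E\|\widehat q^{\,r}-q\|_2^2\le4/n$ for every $q$. If $q=e_1$ and $n\ge CM\log M/\rho$, then with probability at least $0.9$ the estimators $\widehat q^{\rm CPM}$, $\widehat q^{\rm ML}$ and $\widehat q^{\rm MAP}_\lambda$, for all $\lambda>0$, satisfy*
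$$\|\widehat q-q\|_2^2\ge c\rho M/n.$$

*(ii) There are class-conditional distributions on $M$ points with $\Gamma\le4\sqrt M$, and a class $y_0$, with the following property. If $q=e_{y_0}$ and $CM\log M\le n\le cM^2$, then with probability at least $0.9$,*
$$\widehat q^{\rm CPM}_{y_0}=\widehat q^{\rm ML}_{y_0}=0.$$

With $\rho=0.1$, part (i) describes a classifier that is about 90% accurate on every class and spreads its errors evenly. The gap of order $M$ persists for all large $n$.

In part (ii), the classifiers adapted by CPM and MLLS misclassify every target point. FPM has expected $\ell_1$ error at most $4\sqrt{M/n}$, which is the order attainable when the target labels are observed. The excess classification error of $\arg\max_y\widehat q^{\,r}_yf_y$ is at most $\|\widehat q^{\,r}-q\|_1$, so its accuracy tends to one when $n/M\to\infty$. By Theorem 2, Algorithm 1 has excess CE risk $O(\sqrt{M/n}\log^3n)$ in the same example.

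**Theorem 4.** *For every $n\ge2$, $q\in\Delta$ and $A$,*
$$\mathbb E\|\widehat q^{\rm ML}-q\|_1^2\le CM\log n\cdot\frac{\Gamma^2}{n},\qquad \mathbb E\|A(\widehat q^{\rm ML}-q)\|_2^2\le CM\log n\cdot\frac{\Lambda_A}{n}.$$

Thus the factor $M$ in Theorem 3 is the worst possible for MLLS, up to a logarithm, once $n\ge Cn_*$.

### 4.4 Comments and Discussions

#### 4.4.1 Comments on the Failure of CPM

The intuition is as follows. An unbiased estimate for an absent class is negative about half of the time. CPM and MLLS cannot return such values, and compensate in other coordinates. In our examples these corrections share a sign, so they grow like $M$, while sampling errors grow like $\sqrt M$. The damage comes from the way the constraint is enforced. Euclidean projection of (3) onto $\Delta$ can only reduce its squared error.

Bias caused by positivity constraints is familiar in emission tomography [21]. In simulations of randomized response, Kairouz, Bonawitz and Ramage [15] found projection preferable to maximum likelihood for skewed distributions. Chatterjee [8] showed that least squares over a convex set can miss the minimax rate in a Gaussian model. To our knowledge, the sharp factor in Theorems 3 and 4 has not been established before.

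#### 4.4.2 Comparison with Existing Rates

The bounds in [23] allow constants that depend on $M$ and on the distributions, so Theorem 3 does not conflict with them. Their target term $\log n/n$ cannot hold uniformly in $q$, as Section 6 shows. Maity, Sun and Banerjee [18] treat two classes whose probabilities are bounded away from zero. Garg et al. [11] found experimentally that MLLS and BBSE behave alike when built on the same confusion matrix. Theorem 3 shows that they can differ by a factor of order $M$ in that same situation. Bing et al. [3] and Lecestre [16] give upper bounds for maximum likelihood in terms of a condition number. The Hellinger estimate that we use for Theorem 4 is of the kind proved in [16].

Unbiased estimators of mixing proportions, and their minimax choice among unbiased estimators, go back to Boes [5, 6]. Reweighted posteriors appear as efficient moment functions in [9, 20]. The new content of Theorem 1 is the finite-sample lower bound against all estimators, uniformly over families. Juditsky and Nemirovski proved near-optimality of affine estimators for a single linear functional [13], and for Gaussian inverse problems [14]. Our use of a Gaussian prior restricted to the parameter set follows the latter. We know of no earlier counterpart of (5).

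#### 4.4.3 Comments on the Scope of the Results

Our comparisons are worst-case over the target. They do not say that FPM wins at every $q$, or with an arbitrary feature map, and they are compatible with the experiments in [1, 23]. Treating the source as known isolates the cost of the target sample. The minimax lower bounds remain valid when the source is only sampled. Proposition 5 gives an upper bound in that case, but we do not claim that its dependence on the source sample size is optimal.

## 5 Error Analysis

### 5.1 Error Analysis for Class Probability Estimation

Let $J(r)=\int ff^\top/f_r$ and $S_r=D_r^{1/2}J(r)D_r^{1/2}$. Write $\operatorname{Var}_j$ and $\operatorname{Var}_r$ for variances under $f_j$ and $f_r$. For $a\in\mathbb R^M$, let $\mathcal U_a$ be the set of bounded functions $\phi$ with $\int\phi f=a$.

**Lemma 1.** *Let $r\in(0,\infty)^M$.*

*(i) $J(r)$ is positive definite, $J(r)r=\mathbf 1$, $K_r=J(r)D_r=D_r^{-1/2}S_rD_r^{1/2}$, and $\int\phi^r(\phi^r)^\top f_r=J(r)^{-1}$.*

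*(ii) $v_y(r):=V_y(r)-r_y=\min_{\phi\in\mathcal U_{e_y}}\sum_jr_j\operatorname{Var}_j\phi$. Hence $v_y$ and $V_y$ are nonnegative, nondecreasing and homogeneous of degree one. Also, $\Theta(r)=\sum_yv_y(r)/r_y$.*

*(iii) For $r\in\Delta^\circ$, $a^\top\Sigma(r)a=\min_{\phi\in\mathcal U_a}\operatorname{Var}_r\phi$, and the minimum is attained at $a^\top\phi^r$. Hence $a^\top\Sigma(r)a$ is concave in $r$.*

**Proposition 1.** *Let $F$ be either objective in (4). Let $F_r(q)$ be the same expression with $\Sigma$ replaced by the covariance of $\phi^r$ under $f_q$. If $r$ maximizes $F$ over $\Delta_\gamma$, where $0<\gamma<1$, then $F_r(q)\le(1-\gamma)^{-1}\sup F$ for all $q\in\Delta$.*

All our minimax lower bounds come from the next result.

**Proposition 2.** *Let $r\in\Delta^\circ$ satisfy $\Sigma_{yy}(r)\le Nr_y^2$ for all $y$. For $0<\gamma\le1/2$, put*
$$\mathcal I=\frac{n}{1-\gamma}+\frac{CN\log M}{\gamma^2}.$$
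*There is a prior on $\{q\in\Delta:(1-\gamma)r\le q\le(1+\gamma)r\}$ such that, on average over this prior, every statistic $T$, vector $a$ and data-dependent predictor $g$ satisfy*
$$\mathbb E(T-a^\top q)^2\ge\frac{a^\top\Sigma(r)a}{\mathcal I},\qquad \mathbb E|T-a^\top q|\ge\frac14\sqrt{\frac{a^\top\Sigma(r)a}{\mathcal I}},\qquad \mathbb E\,\mathcal E_q(g)\ge\frac{\Theta(r)}{108\,\mathcal I}.$$

### 5.2 Error Analysis in the Target Domain

Overestimating a class is costly only to the extent that the class is confused with others.

**Proposition 3.** *If $r\in(0,\infty)^M$, $r\ge q$ and $0<\theta\le1/2$, then*
$$\mathcal E_q(\eta^r)\le8\log\frac M\theta\ \sum_y\frac{(r_y-q_y)^2}{r_y}\big(1-(K_r)_{yy}\big)+\theta|r|.$$

To follow the iteration we use Thompson's metric $d(r,r')=\|\log r-\log r'\|_\infty$.

**Lemma 2.** *For $z\ge0$ and $m>0$, the map $G(r)=z+s_m(r)$ on $(0,\infty)^M$ is nondecreasing and contracts $d$ by a factor $1/2$. Its fixed point $r^\star=r^\star(z,m)$ is continuous in $z$ and has entries at least $1/m$. If $G(r)\le r$, then $r^\star\le r$. The prior $\bar r=r^\star/|r^\star|$ satisfies $V_y(\bar r)\le m|r^\star|\bar r_y^2$, with equality when $z=0$.*

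**Proposition 4.** *Let $n\ge8M$ and $b\ge4$. Algorithm 1 always satisfies $\mathcal E_q(\widehat g)\le\log(11n^2)$. If $r^\star=r^\star(q,n')$ satisfies $|r^\star|\le n/n'$, then*
$$\mathbb E\,\mathcal E_q(\widehat g)\le C\Big(\frac{\Theta(r^\star)}{n}\log^3n+n^{-2}\Big).$$

The algorithm thus adapts to the target. Its bound involves only the prior $r^\star$, and Proposition 2 gives the matching lower bound around $r^\star/|r^\star|$.

### 5.3 Error Analysis for a Finite Source Sample

Let $h:\mathcal X\to\mathbb R^M$ be bounded, and suppose that the matrix $\mathsf C$ with columns $\mathbb E[h(X)\mid Y=j]$ is invertible. Put $\phi=\mathsf C^{-1}h$ and $\Gamma_h=\sup_{q\in\Delta}\sum_y\sqrt{\operatorname{Var}_q\phi_y}$. Estimate column $j$ of $\mathsf C$ from $n_j$ fresh source examples of class $j$, and set $\widehat q=\widehat{\mathsf C}^{-1}n^{-1}\sum_ih(X_i)$.

**Proposition 5.** *If $\Gamma_h^2\sum_jn_j^{-1}\le\delta/8$, then with probability at least $1-\delta$,*
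$$\|\widehat q-q\|_1\le\frac{3\Gamma_h}{\sqrt\delta}\Big(\frac1n+\max_j\frac{q_j}{n_j}\Big)^{1/2}.$$

For $h$ we may take $\eta^r$ computed from any $L_1(P_X)$-consistent estimate of $p(y|x)$ fitted on separate data, such as the kernel logistic regression of [23]. Since $h$ is bounded, $\Gamma_h$ then converges in probability to $\Gamma_{\eta^r}$. For the prior in Proposition 1 this limit is at most $\Gamma/(1-\gamma)$.

## 6 Examples

We evaluate (5) in three cases. In the first two, $0<\rho\le1/2$ and $n\ge CM$.

**Erasures.** Suppose that $X$ reveals $Y$ with probability $1-\rho$ and is blank otherwise. Then $K_r=(1-\rho)I+\rho\mathbf 1r^\top$ and $\Theta(r)=(M-1)\rho/(1-\rho)$. The uniform prior is resolvable, so $\Psi_n\asymp\rho M/n$.

**Symmetric noise.** For the family in Theorem 3(i), $\phi_y=(\mathbf 1\{x=y\}-\rho/M)/(1-\rho)$. Hence $v_y(r)\asymp\rho(r_y+1/M)$ and $\Theta(r)\asymp(\rho/M)\sum_yr_y^{-1}$. Up to constants, resolvability means $r_y\ge1/n+\sqrt{\rho/(Mn)}$ for all $y$. Placing $M-1$ classes at this threshold gives
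$$\Psi_n\asymp\min\big\{\rho,\sqrt{\rho M/n}\big\}.$$
At the uniform prior, the eigenvalues of $K_r$ lie in $[1/4,1]$ in both of these examples. The condition number at the source therefore does not determine the rate.

**Small conditional probabilities.** Let $M=2$ and let $p$ be uniform. Suppose that the small value bound of [7, 23] is tight, that is, $P_X(p(y|X)\le u)\asymp u^\beta$ for $0<u\le1/2$ and both classes, with $0<\beta\ne1$. Constants may here depend on $P$.

For $r=(1-u,u)$ with $u\le1/2$, the Fisher information is $I(u)=\int(f_1-f_2)^2/f_r\asymp u^{(\beta\wedge1)-1}$. We have $V_y(r)=r_y^2+1/I(u)$ and $\Theta(r)+1=1/(u(1-u)I(u))$. The smallest resolvable $u$ is of order $n^{-1/(1+\beta\wedge1)}$, and for large $n$,
$$\Psi_n\asymp n^{-1/(1+\beta\wedge1)}.$$
A larger $\beta$ speeds up the source rate in [23], but it slows down the target rate.

## 7 Proofs

### 7.1 Proofs Related to Section 5.1

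**Proof of Lemma 1.** The entries of $J=J(r)$ are finite because $f_y/f_r\le1/r_y$. Assumption 2 gives $a^\top Ja=\int f_a^2/f_r>0$ for $a\ne0$. The definitions give $Jr=\mathbf 1$, $K_r=JD_r$ and $\phi^r=J^{-1}f/f_r$, from which (i) follows.

For $\phi\in\mathcal U_a$,
$$\int(\phi-a^\top\phi^r)(a^\top\phi^r)f_r=a^\top J^{-1}\int(\phi-a^\top\phi^r)f=0.$$
So $a^\top\phi^r$ minimizes $\int\phi^2f_r$ over $\mathcal U_a$, and the minimum is $a^\top J^{-1}a$. Subtracting $\sum_jr_ja_j^2$, with $a=e_y$, gives (ii). Subtracting $(a^\top r)^2$ gives (iii), where we use that $\operatorname{Var}_r\phi$ is concave in $r$. ∎

**Proof of Proposition 1.** The function $F_r$ is nonnegative and concave on $\Delta$. By Lemma 1, $F_r\ge F$ on $\Delta^\circ$, with equality at $r$. Both functions are differentiable at $r$, since $\Sigma_{yy}(r)\ge r_y(1-r_y)>0$. Their derivatives along the simplex therefore agree at $r$. The first-order condition for $F$ then shows that $r$ also maximizes $F_r$ over $\Delta_\gamma$. For any $q\in\Delta$,
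$$(1-\gamma)F_r(q)\le F_r\big((1-\gamma)q+\gamma\mathbf 1/M\big)\le F_r(r)=F(r).\qquad∎$$

**Proof of Proposition 2.** We use the integration by parts behind the van Trees inequality [12]. Write $J=J(r)$ and $\Sigma=\Sigma(r)$.

*The prior.* Give $\mathcal H=\{h:\mathbf 1^\top h=0\}$ the inner product $\langle h,h'\rangle=h^\top Jh'$. Since $Jr=\mathbf 1$, we have $\Sigma a\in\mathcal H$ and $\langle h,\Sigma a\rangle=a^\top h$ for $h\in\mathcal H$. So the functional $h\mapsto a^\top h$ has norm $(a^\top\Sigma a)^{1/2}$. In particular,
$$U(h)=\max_y\frac{|h_y|}{\gamma r_y}$$
is a maximum of $2M$ linear functionals, each of norm at most $\ell=\sqrt N/\gamma$.

Let $\varphi$ be the centered isotropic Gaussian density on $\mathcal H$ with variance $\varsigma^2=1/(8\ell^2\log(4M))$ in each direction. A union bound shows that $\{U>1/2\}$ has Gaussian probability at most $1/2$. Put $\chi=\min\{1,(2-2U)_+\}$. Draw $h$ from the density $\pi\propto\chi^2\varphi$ and set $q=r+h$. This prior has the stated support.

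The normalizing constant of $\pi$ is at least $1/2$, and $\chi$ is $2\ell$-Lipschitz. For every unit vector $u\in\mathcal H$,
$$\mathbb E(\partial_u\log\pi)^2\le2\int\Big(2\partial_u\chi-\chi\frac{\langle u,h\rangle}{\varsigma^2}\Big)^2\varphi\le4(16\ell^2+\varsigma^{-2})\le C\ell^2\log M.$$
The joint score in direction $u$ is $Z_u=\partial_u\log\pi+\sum_if_u(X_i)/f_q(X_i)$. Given $q$, the terms of the sum are independent and centered. Each has variance $u^\top J(q)u\le1/(1-\gamma)$, because $f_q\ge(1-\gamma)f_r$. Hence $\mathbb EZ_u^2\le\mathcal I$.

*Estimation.* Let $\psi$ be smooth on the support of the prior. By clipping, we may assume that $T$ is bounded. The joint density is Lipschitz and compactly supported in $h$. Integrating by parts along $u$ gives, for the functions $\zeta$ used below,
$$\mathbb E\big[\zeta'(T-\psi(q))\,\partial_u\psi(q)\big]=\mathbb E\big[\zeta(T-\psi(q))Z_u\big].\tag{6}$$
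With $\zeta(x)=x$, the Cauchy–Schwarz inequality yields
$$\mathbb E(T-\psi(q))^2\ge(\mathbb E\,\partial_u\psi)^2/\mathcal I.\tag{7}$$

Take $\psi(q)=a^\top q$ and $u=\Sigma a/\sigma$, where $\sigma^2=a^\top\Sigma a$ may be assumed positive. Then $\partial_u\psi=\sigma$, and (7) is the first claim. If instead $\zeta$ clips its argument to $[-x_0,x_0]$, then (6) gives
$$\sigma\,\mathbb P(|T-a^\top q|<x_0)\le x_0\sqrt{\mathcal I}.$$
Choosing $x_0=\sigma/(2\sqrt{\mathcal I})$ proves the second claim.

*Prediction.* Let $q,q'$ lie in the support of the prior, and put $z=\log q-\log q'$. We have $f_q\ge f_r/2$ and $\eta^q\ge\eta^r/3$, and likewise for $q'$. Since $\mathrm{KL}(\eta\|g)\ge\|\sqrt\eta-\sqrt g\|_2^2$,
$$\mathcal E_q(g)+\mathcal E_{q'}(g)\ge\frac14\int f_r\big\|\sqrt{\eta^q}-\sqrt{\eta^{q'}}\big\|_2^2.$$
For positive numbers, $(\sqrt x-\sqrt{x'})^2\ge\frac14\min(x,x')\log^2(x/x')$. Also, $\log(\eta^q_y/\eta^{q'}_y)$ equals $z_y$ plus a term that does not depend on $y$. Therefore
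$$\mathcal E_q(g)+\mathcal E_{q'}(g)\ge\frac1{48}\int f_r\operatorname{Var}_{y\sim\eta^r}(z_y)=\frac1{48}\,z^\top D_r^{1/2}(I-S_r)D_r^{1/2}z.\tag{8}$$

The last identity holds for all $z$, so the eigenvalues $\lambda_i$ of $S_r$ lie in $(0,1]$. Choose orthonormal eigenvectors $o_i$, with $o_1=\sqrt r$ and $\lambda_1=1$. For $i\ge2$, put
$$\psi_i(q)=o_i^\top D_r^{1/2}\log q,\qquad u_i=\lambda_i^{-1/2}D_r^{1/2}o_i.$$
Then $u_i$ is a unit vector in $\mathcal H$, and
$$\partial_{u_i}\psi_i=\lambda_i^{-1/2}\sum_yo_{iy}^2\,r_y/q_y\ge\tfrac23\lambda_i^{-1/2}.$$

Now let $q'$ be an independent draw from the posterior. Applying (7) to the posterior mean gives $\mathbb E(\psi_i(q)-\psi_i(q'))^2\ge8/(9\lambda_i\mathcal I)$. Taking expectations in (8), we obtain
$$2\,\mathbb E\,\mathcal E_q(g)\ge\frac1{54\,\mathcal I}\sum_{i\ge2}\frac{1-\lambda_i}{\lambda_i}=\frac{\Theta(r)}{54\,\mathcal I}.\qquad∎$$

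### 7.2 Proofs Related to Section 4.1

**Proof of Theorem 1.** The estimator (3) is unbiased. Its $\ell_1$ risk is at most $F_r(q)/\sqrt n$ for the first objective in (4), and its quadratic risk equals $F_r(q)/n$ for the second. Proposition 1 with $\gamma\to0$ gives both upper bounds.

For the lower bounds, fix $q_0\in\Delta^\circ$ and $0<\gamma\le1/2$, and put $\sigma_y(r)=\sqrt{\Sigma_{yy}(r)}$. The continuous map
$$r\mapsto(1-\gamma)q_0+\gamma\,\sigma(r)/|\sigma(r)|$$
sends the compact convex set $(1-\gamma)q_0+\gamma\Delta\subset\Delta^\circ$ into itself. By Brouwer's theorem it has a fixed point $r$.

Since $|\sigma(r)|\le\Gamma$, we have $r_y\ge\gamma\sigma_y(r)/\Gamma$. So Proposition 2 applies with $N=\Gamma^2/\gamma^2$ and $\mathcal I=n/(1-\gamma)+Cn_*/\gamma^4$. Concavity gives $\Sigma(r)\succeq(1-\gamma)\Sigma(q_0)$. We sum the bounds of Proposition 2 over the coordinates, or over the rows of $A$, and take the supremum over $q_0$. The two minimax risks are then at least
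$$\frac{\Gamma}{4}\sqrt{\frac{1-\gamma}{\mathcal I}}\qquad\text{and}\qquad\frac{(1-\gamma)\Lambda_A}{\mathcal I}.$$
Take $\gamma=1/2$ in the first expression and $\gamma=(n_*/n)^{1/5}$ in the second. If the latter exceeds $1/2$, the claimed bound is trivial. ∎

### 7.3 Proofs Related to Sections 5.2 and 5.3

**Proof of Proposition 3.** Put $u_y=q_y/r_y\in[0,1]$. At a point $x$, write $\eta=\eta^r(x)$ and $\bar u=\sum_y\eta_yu_y$, and define
$$E(x)=\sum_y\eta_yu_y\log\frac{u_y}{\bar u},\qquad W(x)=\sum_y\eta_y(1-\eta_y)(1-u_y)^2.$$
Then $\mathcal E_q(\eta^r)=\int f_rE$, and $\int f_rW$ is the sum in the statement. It suffices to prove that $E\le8W\log(M/\theta)+\theta$.

Suppose that $\bar u\ge1/4$. From $\log x\le x-1$ we get
$$E\le\frac1{2\bar u}\sum_{y\ne j}\eta_y\eta_j(u_y-u_j)^2\le\frac{2W}{\bar u}\le8W.$$

Suppose that $\bar u<1/4$, and let $\varepsilon=1-\max_y\eta_y$. The classes with $u_y\le1/2$ have $\eta$-mass at least $1/2$, so $W\ge\varepsilon/8$. Since $\bar u\ge\eta_yu_y$ and $u_y\le1$, the quantity $E$ is at most the entropy of $\eta$. By Fano's bound, that entropy is at most
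$$\varepsilon\log(eM/\varepsilon)\le\varepsilon\log(M/\theta)+\theta.\qquad∎$$

**Proof of Lemma 2.** By Lemma 1(ii), $G$ is nondecreasing, and $r'\le xr$ with $x\ge1$ implies $G(r')\le\sqrt x\,G(r)$. This is the contraction property. The metric is complete, so there is a unique fixed point. It depends continuously on $z$ because the contraction factor does not depend on $z$.

If $G(r)\le r$, the iterates starting from $r$ decrease to $r^\star$. From $V_y(r^\star)\ge r^\star_y$ we get $r_y^\star\ge\sqrt{r_y^\star/m}$, and so $r_y^\star\ge1/m$. Finally, $V_y(r^\star)=m(r^\star_y-z_y)^2\le m(r_y^\star)^2$, and homogeneity gives the last claim. ∎

**Proof of Proposition 4.** We have $n'\ge1$ and $r^{(j)}\ge\sqrt{r^{(j-1)}/n'}$, so all iterates have entries at least $1/n'$. The chain rule for the KL divergence gives
$$\mathcal E_q(\widehat g)\le\mathrm{KL}\big(q\,\|\,\widehat r/|\widehat r|\big)\le\log(11n^2).$$

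Suppose that a round starts from $r\ge q$. Then $\operatorname{Var}_q\phi_y^r\le\int(\phi_y^r)^2f_r=V_y(r)$. By Chebyshev's inequality, a block estimate misses $q_y$ by more than $s_{n'}(r)_y$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-k/8}\le n^{-5}$.

Induction and a union bound show that, with probability at least $1-n^{-3}$, every round satisfies
$$\max\{q,s\}\le r^{(j)}\le q+2s,\qquad s=s_{n'}(r^{(j-1)}).\tag{9}$$
The complementary event contributes $O(n^{-2})$ to the risk, so we assume (9).

By (9), $r^{(j)}$ is within a factor two of $q+s_{n'}(r^{(j-1)})$. Lemma 2 gives
$$d(r^{(j)},r^\star)\le\log2+\tfrac12d(r^{(j-1)},r^\star).$$
The entries of $r^\star$ lie in $[1/n,n]$, so $d(r^{(0)},r^\star)\le\log n$. It follows that $r^{(R-1)}$ and $r=r^{(R)}$ are both within a factor $4e$ of $r^\star$. In particular, $|r|\le11n$ and $\widehat r=r$. By (9) and Lemma 1(ii),
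$$(r_y-q_y)^2\le CV_y(r)/n',\qquad \Theta(r)\le C\,\Theta(r^\star).$$

The diagonals of $K_r$ and $K_r^{-1}$ are those of $S_r$ and $S_r^{-1}$. Since $S_r$ is positive definite, $(K_r^{-1})_{yy}(K_r)_{yy}\ge1$. Therefore
$$\sum_y\frac{(r_y-q_y)^2}{r_y}\big(1-(K_r)_{yy}\big)\le\frac C{n'}\sum_y\big((K_r^{-1})_{yy}-1\big)\le\frac{C\,\Theta(r^\star)}{n'}.$$
Apply Proposition 3 with $\theta=n^{-3}$, and use $n/n'\le8Rk\le C\log^2n$. ∎

**Proof of Proposition 5.** Write $\mathsf C^{-1}\widehat{\mathsf C}=I+E$. By Minkowski's inequality, the $\ell_1$ norm of column $j$ of $E$ has second moment at most $\Gamma_h^2/n_j$. So $\|E\|_{1\to1}\le1/2$ with probability at least $1-\delta/2$.

We have $\widehat q-q=(I+E)^{-1}\xi$, where $\xi=n^{-1}\sum_i\phi(X_i)-q-Eq$ is centered. Since $\sum_jq_j\operatorname{Var}_j\phi_y\le\operatorname{Var}_q\phi_y$,
$$\mathbb E\xi_y^2\le\Big(\frac1n+\max_j\frac{q_j}{n_j}\Big)\operatorname{Var}_q\phi_y.$$
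Apply Minkowski's inequality to $\|\xi\|_1$, and then Markov's inequality to its square at level $\delta/2$. ∎

### 7.4 Proofs Related to Section 4.2

**Proof of Theorem 2.** *Lower bound.* For a resolvable $r$, Proposition 2 with $N=n$ and $\gamma=1/2$ gives the lower bound $c\,\Theta(r)/(n\log M)$.

Suppose that no prior is resolvable. Let $\bar r$ be the normalization of $r^\star(0,n)$, and put $N=n|r^\star(0,n)|$. By Lemma 2, $V_y(\bar r)=N\bar r_y^2$ for all $y$. Hence $N>n$ and $\Theta(\bar r)=N-M\ge N/2$. Proposition 2 now gives the lower bound $c/\log M$.

*Upper bound.* If $b<4$, then $n\le C$ and the risk is at most $\log M\le Cn^{-2}$. If $\Psi_n\ge1/8$, the first statement of Proposition 4 suffices. So assume that $b\ge4$ and $\Psi_n<1/8$.

Fix $q$ and put $r(x)=r^\star(xq,n)$ for $0\le x\le1/2$. We claim that $|r(1/2)|\le1$. Since $\Psi_n<1$, a resolvable prior $r_0$ exists. It satisfies $s_n(r_0)\le r_0$, so $|r(0)|\le1$ by Lemma 2. If the claim failed, continuity would give an $x\le1/2$ with $|r(x)|=1$. The prior $r=r(x)$ is then resolvable, and the Cauchy–Schwarz inequality gives
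$$\frac{\Theta(r)+M}{n}=\sum_y\frac{s_n(r)_y^2}{r_y}\ge|s_n(r)|^2=(1-x)^2\ge\frac14.$$
Since $n\ge8M$, this contradicts $\Psi_n<1/8$.

Let $L=n/n'\ge4$ and $r=r(1/2)$. By homogeneity,
$$q+s_{n'}(Lr)=q+Ls_n(r)\le Lr.$$
Lemma 2 shows that $r^\star=r^\star(q,n')\le Lr$, and hence $|r^\star|\le L$. By the same lemma, $r^\star/|r^\star|$ is resolvable. Since $\Theta$ is invariant under scaling, $\Theta(r^\star)/n\le\Psi_n$. Proposition 4 completes the upper bound.

*The bound on $\Psi_n$.* On $\Delta^\circ$ we have $\sum_y\sqrt{V_y(r)}\le\Gamma+1$. For a resolvable $r$, this gives
$$\frac{\Theta(r)}n\le\sum_y\frac{V_y(r)}{nr_y}\le\sum_y\sqrt{\frac{V_y(r)}n}\le\frac{\Gamma+1}{\sqrt n}.$$
If no prior is resolvable, then $\sqrt n<\sqrt N=\sum_y\sqrt{V_y(\bar r)}\le\Gamma+1$, and the bound holds again. ∎

### 7.5 Proofs Related to Section 4.3

**Lemma 3.** *Consider $n$ independent trials and $k$ disjoint events, called cells, each of probability $\pi$. Write their empirical frequencies as $\pi(1+\xi_j)$, and put $\kappa=(n\pi)^{-1/2}$. If $k\ge C$ and $n\pi\ge C\log k$, then with probability at least $0.95$:*

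*(a) at least $k/10$ cells are high, meaning $\xi_j\ge\kappa$, and at least $k/10$ are low, meaning $\xi_j\le-\kappa$;*

*(b) $\max_j|\xi_j|\le3\kappa\sqrt{\log k}\le0.03$;*

*(c) $|k^{-1}\sum_j\xi_j|\le10\kappa/\sqrt k$.*

**Proof.** By the Berry–Esseen theorem, each cell is high with probability at least $0.15$, and likewise low. Multinomial counts are negatively associated, so the number of high cells has variance at most $k/4$, as does the number of low cells. By Chebyshev's inequality, (a) fails with probability at most $200/k$. Chernoff's bound shows that (b) fails with probability at most $2k^{-2}$. The average in (c) has variance at most $\kappa^2/k$, so (c) fails with probability at most $0.01$. ∎

Below, $\widehat\mu$ is the empirical distribution of the target sample. Since $p$ is uniform, CPM minimizes $\|t(r)-\mathbf 1\|_2^2$.

**Proof of Theorem 3(i).** Here $\widehat q^{\,r}=(\widehat\mu-\rho\mathbf 1/M)/(1-\rho)$, whose squared error has mean at most $4/n$.

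Let $q=e_1$. We work on the event of Lemma 3 for the $k=M-1$ cells $x\ne1$, with $\pi=\rho/M$. It suffices to prove $1-\widehat q_1\ge c\rho\kappa$, since $\rho\kappa=\sqrt{\rho M/n}$. Put $\tau_x=\widehat\mu_x/f_r(x)$, and let $\bar\tau$ be its average over $[M]$. Then
$$t_y(r)=(1-\rho)\tau_y+\rho\bar\tau.\tag{10}$$

*MLLS and MAP.* Let $r\in\Delta$ satisfy $\max_yt_y(r)\le1+\kappa/8$. For $x\ne1$, write $f_r(x)=\pi(1+z_x)$, where $z_x\ge0$. The average $\bar z$ of these $k$ numbers is at most $2(1-r_1)/\rho$. We have
$$\tau_x=\frac{1+\xi_x}{1+z_x}\ge1+\xi_x-2z_x.$$
Since $f_r(1)\le f_q(1)$ and $f_q(1)\ge1/2\ge k\pi$, property (c) gives $\tau_1\ge1-10\kappa/\sqrt k$. Hence $\bar\tau\ge1-10\kappa/\sqrt k-2\bar z$.

By (a), some high cell $x$ has $z_x\le10\bar z$. For this cell, (10) gives
$$1+\kappa/8\ge t_x(r)\ge1+\kappa/2-10\kappa/\sqrt k-20\bar z.$$
For large $k$, it follows that $\bar z\ge\kappa/80$, and so $1-r_1\ge\rho\kappa/160$. By (2), this covers MLLS.

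The MAP estimator satisfies $t_y(r)+\lambda/(nr_y)=1+\lambda M/n$. If $\lambda M/n\le\kappa/8$, the preceding argument applies. Otherwise, $r_y\ge\lambda/(n+\lambda M)$ gives $1-r_1\ge\kappa/18$ directly.

*CPM.* We first exhibit a vector with a small residual. Put $\theta=1+\min_{x\ne1}\xi_x$, and set
$$r_x=\frac{\pi(1+\xi_x-\theta)}{1-\rho}\quad(x\ne1),\qquad r_1=\theta-\sum_{x\ne1}r_x.$$
By (b), this vector is nonnegative. It satisfies $f_r(x)=\widehat\mu_x$ for $x\ne1$ and $f_r(1)=\widehat\mu_1-(1-\theta)$. Thus $\|\tau-\mathbf 1\|_2\le10\kappa\sqrt{\log k}$.

By (10), $\|t-\mathbf 1\|_2\le\|\tau-\mathbf 1\|_2\le2\|t-\mathbf 1\|_2$ for every $r$. So a minimizer $r$ of (1) has $\|\tau-\mathbf 1\|_2^2\le400\kappa^2\log k$. For large $k$, all but $k/20$ cells therefore satisfy $|\tau_x-1|\le\kappa/2$.

One of these cells is low, and it gives $\pi|r|\le f_r(x)=\widehat\mu_x/\tau_x\le\pi$. Hence $|r|\le1$. At least $k/20$ of them are high, and each of those gives
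$$r_x\ge f_r(x)-\pi\ge\pi\Big(\frac{1+\kappa}{1+\kappa/2}-1\Big)\ge\frac{\pi\kappa}3.$$
Summing, we obtain $1-r_1/|r|\ge k\pi\kappa/60\ge\rho\kappa/120$. ∎

**Proof of Theorem 3(ii).** *The distributions.* Let $k=M-2$, $\varepsilon=k^{-1/2}$ and $\mathcal X=\{\mathsf a,\mathsf b,1,\dots,k\}$. Let $G_{\mathsf a}$ put mass $1/2$ on $\mathsf a$ and spread the rest uniformly over $[k]$. Let $G_{\mathsf b}$ be the point mass at $\mathsf b$. Class $j\in[k]$ is the point mass at $j$, and the two remaining classes are
$$f_\pm=\frac{1\pm\varepsilon}2G_{\mathsf a}+\frac{1\mp\varepsilon}2G_{\mathsf b}.$$
The unbiased functions are
$$\phi_j=\mathbf 1\{x=j\}-\tfrac1k\mathbf 1\{x=\mathsf a\},\qquad \phi_\pm=\big(1\pm\tfrac1\varepsilon\big)\mathbf 1\{x=\mathsf a\}+\tfrac12\big(1\mp\tfrac1\varepsilon\big)\mathbf 1\{x=\mathsf b\}.$$
Their existence implies Assumption 2. Under any prior, their standard deviations sum to at most $3(\sqrt k+1)\le4\sqrt M$.

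*The event.* Take $y_0=+$. Apply Lemma 3 to the cells in $[k]$, for which $\pi=(1+\varepsilon)/(4k)$ and $\kappa\ge\sqrt{k/n}$. With probability at least $0.98$, both $\widehat\mu_{\mathsf a}$ and $\widehat\mu_{\mathsf b}$ are within $5/\sqrt n\le5\kappa/\sqrt k$ of their means. Also, $\varepsilon/\kappa\le\sqrt n/k$. For $M\ge C$ and $n\le cM^2$, we may therefore assume (a)–(c) together with
$$\varepsilon,\quad|4\widehat\mu_{\mathsf a}-1|,\quad|2\widehat\mu_{\mathsf b}-1|\ \le\ \kappa/1000.\tag{11}$$
This event has probability at least $0.9$. On it, every low cell has $4k\widehat\mu_j\le1-0.9\kappa$.

*Reparametrization.* Write $r_+f_++r_-f_-=\alpha G_{\mathsf a}+\beta G_{\mathsf b}$, so that
$$2\varepsilon r_+=(1+\varepsilon)\alpha-(1-\varepsilon)\beta.$$
Then
$$t_j=\frac{\widehat\mu_j}{r_j+\alpha/(2k)},\qquad t_\pm=\frac{1\pm\varepsilon}2t_{\mathsf a}+\frac{1\mp\varepsilon}2t_{\mathsf b},$$
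where
$$t_{\mathsf a}=\frac{\widehat\mu_{\mathsf a}}\alpha+\frac1{2k}\sum_jt_j,\qquad t_{\mathsf b}=\frac{\widehat\mu_{\mathsf b}}\beta.$$

Suppose that either estimator has $r_+>0$. We show that this forces
$$2\alpha\le1-\kappa/50\qquad\text{and}\qquad\beta\ge\widehat\mu_{\mathsf b}.\tag{12}$$
Together with (11), these inequalities give $4\varepsilon r_+\le3\kappa/1000-\kappa/50<0$, a contradiction. In both cases we use the implication
$$2\alpha>1-\kappa/50\quad\Longrightarrow\quad t_j\le\frac{4k\widehat\mu_j}{2\alpha}\le1-0.8\kappa\ \text{ on every low cell}.\tag{13}$$

*MLLS.* By (2), $t_+=1\ge t_-$, and hence $t_{\mathsf a}\ge1\ge t_{\mathsf b}$. This gives $\beta\ge\widehat\mu_{\mathsf b}$. If $2\alpha>1-\kappa/50$, then (11), (13) and $t_j\le1$ give
$$t_{\mathsf a}\le\tfrac12(1+0.03\kappa)+\tfrac12(1-0.08\kappa)<1,$$
which is impossible. This proves (12).

*CPM.* Consider the vector with $r_+=r_-=\alpha=\beta=2k\min_j\widehat\mu_j$ and $r_j=\widehat\mu_j-\alpha/(2k)$. It has $t_j=1$ for all $j$. By (b) and (11), its objective is at most $C\kappa^2\log k$. The same bound therefore holds at a minimizer.

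If the minimizer had $2\alpha>1-\kappa/50$, then by (13) its objective would be at least $0.064k\kappa^2$. This is impossible for large $k$, so $2\alpha\le1-\kappa/50$. The Cauchy–Schwarz inequality now gives
$$t_{\mathsf a}\ge\tfrac12(1+0.019\kappa)+\tfrac12\big(1-C\kappa\sqrt{\log k/k}\big)>1.$$

Suppose that $t_{\mathsf b}>1$. Then $t_+$ and $t_-$ both exceed one. Since $r_+>0$, we may increase $\beta$ slightly while keeping $\alpha$ and the $r_j$ fixed. This lowers $t_+$ and $t_-$ and leaves every $t_j$ unchanged, which contradicts minimality. So $t_{\mathsf b}\le1$, and (12) follows. ∎

**Proof of Theorem 4.** Let $H^2(r,q)=\int(\sqrt{f_r}-\sqrt{f_q})^2$, and let $\nu$ be the uniform distribution on $\Delta$. Since $\int\sqrt{f_rf_q}\le e^{-H^2(r,q)/2}$,
$$\mathbb E\int e^{nH^2(r,q)/2}\prod_{i=1}^n\sqrt{\frac{f_r(X_i)}{f_q(X_i)}}\ d\nu(r)\le1.$$

Write $\widehat q=\widehat q^{\rm ML}$ and $\theta=1/(n+1)$. Following the device of Blum and Kalai [4], we restrict the integral to $(1-\theta)\widehat q+\theta\Delta$, which has measure $\theta^{M-1}$. On this set the product is at least $(1-\theta)^{n/2}\ge e^{-1/2}$. Also, $H^2(r,\widehat q)\le2\theta$ there, so $H^2(r,q)\ge H^2(\widehat q,q)/2-2\theta$. Hence
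$$\mathbb E\,e^{nH^2(\widehat q,q)/4}\le e^{3/2}(n+1)^{M-1},$$
and Jensen's inequality gives $\mathbb EH^2(\widehat q,q)\le CM\log n/n$.

Let $\bar q=(q+\widehat q)/2$. For any $a$ and any $r\in\Delta^\circ$,
$$a^\top(\widehat q-q)=\int(a^\top\phi^r-a^\top\bar q)(f_{\widehat q}-f_q).$$
Since $(\sqrt{f_{\widehat q}}+\sqrt{f_q})^2\le4f_{\bar q}$, the Cauchy–Schwarz inequality gives
$$\big(a^\top(\widehat q-q)\big)^2\le4H^2(\widehat q,q)\operatorname{Var}_{\bar q}(a^\top\phi^r).$$
Choose $r$ as in Proposition 1 and let $\gamma\to0$. We obtain $\|\widehat q-q\|_1\le2\Gamma H(\widehat q,q)$ and $\|A(\widehat q-q)\|_2^2\le4\Lambda_AH^2(\widehat q,q)$. Taking expectations completes the proof. ∎

## 8 Conclusion

When the source distribution is known, the difficulty of label shift adaptation is determined by the $M\times M$ confusion matrices $K_r$, whatever the feature space. This supports the view of [23] that the problem belongs on the label space. Solving the CPM equation under a sign constraint, however, can waste a factor of order $M$ in sample size. Linear matching with a reweighted posterior is minimax optimal for the class probabilities, and its iterated form is optimal for the CE risk up to logarithmic factors. It remains open to remove these logarithms, to cover target samples smaller than the number of classes, and to find the optimal dependence on the source sample.
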